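# How Accurate Can Assessment via Process Data Be? Minimax Error and Calibration Sample Size in Smooth Latent Trait Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data can sharpen ability estimates. However, their relation to ability must be learned from a calibration sample, and they also reflect traits that the test is not meant to measure. We determine the resulting limits on accuracy in a nonparametric model. Each of $J\ge3$ calibrated binary items yields a fixed number of process features with noise variance of order $1/L$. The feature means are unknown functions, of smoothness $s>1$, of $d$ latent traits, one of which is ability. Items are independent given the traits and form three known groups, each of which determines the traits. With $N$ calibration examinees, and under boundedness and moment conditions, the minimax mean squared error of an individual's score is of order
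$$\frac1{JL}+\frac1{J+(NJ)^{2s/(2s+d)}}.$$
If $N\ll J^{d/(2s)}$, no score improves to first order on the response-based information bound uniformly over small perturbations of any given model. If $JL\to\infty$ and $N\gg L(JL)^{d/(2s)}$, an explicit score attains, for every examinee, the variance of an oracle that knows all feature means and covariances. With at least $d$ features per item, this sample size is also necessary.

**Keywords:** Process data; ability estimation; nuisance traits; minimax risk; adaptive efficiency

## 1. Introduction

A test score should be precise, and it should measure the intended ability and nothing else. Computer-based items record the actions that lead to each answer, and these records can contain much more information than the answer itself. They also reflect speed, interface habits and other persistent traits. A testing program rarely has a credible model that separates these influences. It has a calibrated item response theory (IRT) model for the final responses, and a finite sample of log files.

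Zhang, Wang, Qi, Liu and Ying (2021) proposed using the final responses to decide which part of the process should be scored. They regress the estimate from one item on the processes of the other items, and then Rao–Blackwellize the IRT score with respect to the fitted value. They prove that mean squared error (MSE) does not increase, provided that the regressions are exact and the features form a one-parameter exponential family. They expect gains beyond these assumptions, and they note that the method needs a sufficient sample. In their simulations with 200 or 500 examinees, it was sometimes less accurate than the IRT score.

This leaves two basic questions. How much accuracy can process data add when their distribution is unknown and depends on nuisance traits? How many examinees are needed to obtain it? We answer both in a model with finitely many latent traits and smooth, otherwise unrestricted, item-specific feature means.

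The answer depends on three amounts of information. The responses supply information of order $J$. An oracle that knows the process model obtains order $JL$. The third quantity,
$$M=(NJ)^{2s/(2s+d)},$$
measures how precisely the calibration sample can link behavior to the ability scale. We show that process data can add at most a constant multiple of $M$ to the test information, in a local minimax sense, however informative they are. We then construct a score whose precision is of order $\min\{JL,J+M\}$ for all $N$, $J\ge3$ and $L$, with no logarithmic loss. When $M\gg JL\to\infty$, this score attains the oracle variance, and its bias is negligible at every value of the ability and the nuisance traits. The result covers both long tests and short tests with informative processes.

Several lines of work are related. Chen (2020) scores log files with a parametric model, and Liu and Wang (2023) fit a semiparametric model to responses and response times. Chen, Zhang and Liu (2025) use process features as surrogates for nuisance traits to reduce differential item functioning. In nonparametric IRT, Ramsay (1991) smooths option curves and Douglas (1997) proves joint consistency of abilities and curves.

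The closest statistical results concern large factor models. Feng (2023) obtains optimal uniform rates for the matrix of means in a nonlinear factor model, using matching and local principal components. Our target is an individual's score, for which we obtain the efficient variance and the sample size it requires. Cui and Xu (2026) prove efficiency of person scores in parametric generalized factor models when $J=o(N^2)$. They also estimate the latent scale, which in our setting is fixed by the responses. For $L=1$ and $s>d$, our condition on $N$ is weaker than theirs, although our item functions are nonparametric.

The construction draws on known ideas. Matching on one set of items and estimating on another appears in Zhang et al. (2021) and Feng (2023). Comparing examinees through inner products with other examinees follows Zhang, Levina and Zhu (2017). Correcting weights by a regression adjustment follows Abadie and Imbens (2011) and Hirshberg and Wager (2021). Identifying error variances from three blocks goes back to Anderson and Rubin (1956). The lower bound combines the van Trees method (Gill & Levit, 1995) with the perturbations used in nonparametric regression (Stone, 1980).

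Section 2 gives the model, the procedure and the theorems. Section 3 works out examples, and Section 4 discusses implications and limitations. The proofs are in the Appendix.

## 2. Latent Trait Estimation with an Unknown Process Model

### 2.1 Statistical Formulation

An examinee has traits $z=(\theta,\xi)\in\mathcal Z=[0,1]^d$. Here $\theta$ is ability and $\xi$ collects $d-1\ge0$ nuisance traits. Item $j$ produces a response $Y_j\in\{0,1\}$ and features $U_j\in\mathbb R^K$, with
$$\Pr(Y_j=1\mid z)=p_j(\theta),\qquad U_j=\mu_j(z)+L^{-1/2}\varepsilon_j. \tag{1}$$
The functions $p_j$ are known. The functions $\mu_j$ and the noise distributions are unknown and may differ across items. The noise $\varepsilon_j$ may depend on $Y_j$. The parameter $L\ge1$ is the effective length of a process: it is the number of actions if the features are action frequencies, and $L=1$ covers generic features.

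Write
$$X_j=(L^{-1/2}Y_j,U_j),\qquad m_j(z)=E[X_j\mid z],\qquad \Sigma_j(z)=L\operatorname{Cov}(X_j\mid z).$$
We regard $X=(X_1,\dots,X_J)$ and $m=(m_1,\dots,m_J)$ as vectors with inner product $\langle x,x'\rangle=J^{-1}\sum_jx_j^\top x_j'$ and norm $\|\cdot\|$. An asterisk denotes the adjoint, a dot denotes the Jacobian in $z$, and $A^+=(A^*A)^{-1}A^*$. The test characteristic curve is $\tau=J^{-1}\sum_jp_j$, extended beyond $[0,1]$ by its tangent lines.

We observe the records of $N$ independent calibration examinees, whose traits are unobserved, and the record $X_0$ of a new examinee with fixed traits $z$. A score $\hat\theta$ is any function of these data, possibly randomized. Its risk under a model $P$ is
$$\mathrm{MSE}_P(\hat\theta,z)=E_P[(\hat\theta-\theta)^2\mid z],$$
where the expectation includes the calibration sample.

The response-based test information is $I_Y(\theta)=\sum_jp_j'^2/\{p_j(1-p_j)\}$. With $\iota=(1,0,\dots,0)^\top$, the oracle benchmark is
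$$\mathcal I(z)=L\sum_j\dot m_j^\top\Sigma_j^{-1}\dot m_j,\qquad V(z)=\iota^\top\mathcal I(z)^{-1}\iota. \tag{2}$$
Thus $V$ is the quasi-likelihood variance (Wedderburn, 1974) for an oracle that knows every $m_j$ and $\Sigma_j$ but must estimate $\xi$.

Call a model *exponential* if each $X_j$ has a density $\exp\{\eta_j(z)^\top x-A_j(z)\}$ with respect to a fixed measure, with $\eta_j$ continuously differentiable. In such a model $\mathcal I$ is the Fisher information and $V$ is the Cramér–Rao bound. Our upper bounds do not require this property.

The oracle's gain from the process data is
$$G(z)=V(z)^{-1}-I_Y(\theta).$$
It is nonnegative, because $V^{-1}=\min_{v_1=1}v^\top\mathcal Iv$ and $x^\top\Sigma_j^{-1}x\ge x_1^2/(\Sigma_j)_{11}$.

### 2.2 Procedure

Let $s>1$ be the smoothness and $k=\lceil s\rceil-1$. Define
$$\sigma=(JL)^{-1/2},\quad h=(NJ)^{-1/(2s+d)},\quad \kappa=h^s=M^{-1/2},\quad n=Nh^d=M/J.$$
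The items are divided into groups $\mathcal J_1,\mathcal J_2,\mathcal J_3$, and $\Pi_g$ sets to zero all coordinates outside group $g$. We split the proportion correct as $\bar Y=T^{(1)}+T^{(2)}$, where
$$T^{(1)}=J^{-1}\sum_{j\notin\mathcal J_1}Y_j,\qquad T^{(2)}=J^{-1}\sum_{j\in\mathcal J_1}Y_j.$$
Note that $T^{(g)}$ involves no item of group $g$.

The procedure uses a radius $\rho\in(0,1]$ and a sufficiently large constant $C_*$, which depends only on the constants in Section 2.3. If $M>(JL)^{(1+s)/2}$, retain only the smallest number of examinees for which this inequality holds, and recompute $N,M,h,\kappa,n$. Take disjoint subsamples $S_1,S_2,S_3$ of size $\lfloor N/4\rfloor$ and $S_4$ of size $\lceil\rho^{-d-6}\rceil$. If $n<1$ or $N<4\lceil\rho^{-d-6}\rceil$, simply report $\hat\theta_X=\tau^{-1}(\bar Y)$.

The first component represents an examinee as a weighted combination of similar examinees.

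**Procedure 1 (Balancing weights).** The inputs are a group $g$, a record $X$ and a reference sample $S\in\{S_2,S_3\}$.

1. Let $\hat C_g=|S_1|^{-1}\sum_{i\in S_1}\Pi_gX_i\otimes\Pi_gX_i$, and put $w_i=\hat C_g(X_i-X)/h$ for $i\in S$.
2. Among weights that sum to one and vanish when $\|w_i\|>1$, choose the minimizer of
$$Q(\omega)=\sum_{r=1}^k\Big\|\sum_i\omega_iw_i^{\otimes r}\Big\|^2+\frac{(\sigma+\kappa)^2}{h^2}\,n\sum_i\omega_i^2. \tag{3}$$
If no such weights exist, set $\omega=0$.

Weights may be negative. Since $\langle w_i^{\otimes r},w_l^{\otimes r}\rangle=\langle w_i,w_l\rangle^r$, they solve a linear system.

**Procedure 2 (Construction of the score).**

1. *Local directions.* Draw $\rho'$ uniformly from $[\rho,2\rho]$, and let $\mathcal A=\{l\in S_4:\|\hat C_1(X_l-X_0)\|\le\rho'\}$. Let the columns of $\hat D$ be the first $d$ orthonormal principal directions of the sample covariance of $\{X_l:l\in\mathcal A\}$, and put $\hat D_g=\Pi_g\hat D$. For $g=1,2$, let $\hat\beta_g$ be the slope in the least squares regression of $T_l^{(g)}$ on $(1,\hat D^*X_l)$ over $\mathcal A$.

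2. *Noise covariances.* For $l\in\mathcal A$ and each $g$, let $R_l^g=X_l-\sum_{i\in S_3}\omega_{li}^gX_i$, with weights from Procedure 1 applied to $(g,X_l,S_3)$. For $\{g,g',g''\}=\{1,2,3\}$ and $j\in\mathcal J_g$, put
$$\hat v_l^{gg'}=(\Pi_g-\hat D_g\hat D_{g'}^+)R_l^{g''},\qquad \hat\Sigma_j=\frac L{|\mathcal A|}\sum_{l\in\mathcal A}\hat v_{lj}^{gg'}(\hat v_{lj}^{gg''})^\top.$$
Symmetrize $\hat\Sigma_j$ and clip its eigenvalues to $[1/C_*,C_*]$. Let $\hat\Sigma$ be the resulting block-diagonal operator.

3. *Scoring weights.* Set
$$\begin{aligned}\hat b&=\hat\Sigma^{-1}\hat D(\hat D^*\hat\Sigma^{-1}\hat D)^{-1}(\hat\beta_1+\hat\beta_2),\\ \hat b_2&=\Pi_1\hat b+(\hat D_3^+)^*(\hat\beta_2-\hat D^*\Pi_1\hat b),\qquad \hat b_1=\hat b-\hat b_2.\end{aligned} \tag{4}$$
Set all three vectors to zero if one of them is undefined or has norm above $C_*$. By construction, $\Pi_g\hat b_g=0$.

4. *Adjusted matching.* With $\omega^g$ from Procedure 1 applied to $(g,X_0,S_2)$, compute
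$$\tilde T=\sum_{g=1}^2\Big\{\sum_{i\in S_2}\omega_i^gT_i^{(g)}+\Big\langle\hat b_g,\,X_0-\sum_{i\in S_2}\omega_i^gX_i\Big\rangle\Big\}. \tag{5}$$

5. *Reporting.* Clip $\tilde T$ to the interval $\bar Y_0\pm\sqrt{n/J}$ to obtain $\hat T$. Report $\hat\theta_X=\tau^{-1}(\hat T)$, with variance estimate $\hat V=\sigma^2\langle\hat b,\hat\Sigma\hat b\rangle/\tau'(\hat\theta_X)^2$.

In each term of (5), the matching weights and the quantities being averaged come from different items. This prevents the weights from fitting their noise.

### 2.3 Theoretical Analysis

Fix $d$, $K$, $s>1$ and a constant $B$. The $C^s$ norm is the largest of the supremum norms of the derivatives up to order $k$ and the $(s-k)$-Hölder constants of the derivatives of order $k$.

The first assumption says that the responses measure ability and that the traits account for all dependence between items.

**A1. (Measurement assumption)** Given $z$, the pairs $(Y_j,U_j)$ are independent and satisfy (1). Each $p_j$ has $C^s$ norm at most $B$ and values in $[1/B,1-1/B]$, and $\tau'\ge1/B$. The calibration traits have an unknown density $f$ with values in $[1/B,B]$.

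The second assumption asks for smoothness in place of a parametric process model.

**A2. (Smoothness assumption)** For all $j$ and $y\in\{0,1\}$, the functions $\mu_j$ and $E[\varepsilon_j\mid Y_j=y,z]$ have $C^s$ norm at most $B$, and $E[\varepsilon_j\varepsilon_j^\top\mid Y_j=y,z]$ is $B$-Lipschitz in $z$. Also $E[\exp(|\varepsilon_j|/B)\mid Y_j=y,z]\le2$ and $\Sigma_j(z)\succeq I/B$.

The third is a nonlinear version of the three-indicator rule of factor analysis. Individual items may be uninformative.

**A3. (Three-group assumption)** For $g=1,2,3$ and all $z,z'$, we have $\|\Pi_g\{m(z)-m(z')\}\|\ge|z-z'|/B$.

For given $J$, $L$, response functions and groups, let $\mathcal M(B)$ be the class of models that satisfy A1–A3. Throughout this class, $I_Y\asymp J$ and $V\asymp1/(JL)$. Constants depend only on $d,K,s,B$ unless stated otherwise.

**Theorem 1.** *The radius $\rho$ can be chosen as a function of $N,J,L,d,K,s,B$ so that the following hold.*

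*(a) For all $N\ge1$, $J\ge3$, $L\ge1$, $P\in\mathcal M(B)$ and $z\in\mathcal Z$,*
$$\mathrm{MSE}_P(\hat\theta_X,z)\le C\Big(\frac1{JL}+\frac1{J+M}\Big).$$

*(b) If $JL\to\infty$ and $M/(JL)\to\infty$, then uniformly over $P\in\mathcal M(B)$ and $z\in\mathcal Z$,*
$$\hat\theta_X-\theta=\iota^\top\mathcal I^{-1}L\sum_j\dot m_j^\top\Sigma_j^{-1}(X_{0j}-m_j)+o_{L^2}(\sqrt V), \tag{6}$$
*with all functions evaluated at $z$. Hence the MSE is $(1+o(1))V(z)$ and the conditional bias is $o(\sqrt{V(z)})$. Moreover, $\hat V/V\to1$ in probability. If also $J\to\infty$, then $(\hat\theta_X-\theta)/\sqrt{\hat V}$ is asymptotically standard normal.*

For the converse, we perturb the link between behavior and ability. Let $\Phi(u)=u+\Delta(u)\iota$ be a diffeomorphism of $\mathcal Z$ with $|\Delta|\le h^s$ and $|\nabla\Delta|\le h^{s-1}/2$. It defines a *relabeling* of $P$. In the relabeled model, calibration traits are $\Phi(u)$ with $u\sim f$. An examinee with traits $z=\Phi(u)$ answers according to $p_j(\theta)$. Given the answers, the features have the distribution that $P$ assigns to traits $u$.

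As $h\to0$, a relabeling changes the oracle variance only by a factor $1+o(1)$; see (A.8). It leaves the features essentially as informative as before.

**Theorem 2.** *Fix an interior point $z_*=(\theta_*,\xi_*)$. There are positive constants $c,C_0,B'$, which may also depend on $z_*$, with the following property. For $P\in\mathcal M(B)$, let $\mathcal R(P)$ be the set of its relabelings that belong to $\mathcal M(B')$, and put*
$$I^*=I_Y(\theta_*)+C_0M. \tag{7}$$
*If $P$ is exponential, one may instead take the smaller value*
$$I^*=I_Y(\theta_*)+\frac{C_0M\,G(z_*)}{C_0M+G(z_*)}. \tag{8}$$

*(a) Every score satisfies $\sup_{P'\in\mathcal R(P)}\sup_z\mathrm{MSE}_{P'}(\hat\theta,z)\ge c/I^*$.*

*(b) Along any sequence of tests and models with $I^*\to\infty$, and for every fixed neighborhood $O$ of $z_*$,*
$$\liminf\ I^*\inf_{\hat\theta}\sup_{P'\in\mathcal R(P)}\sup_{z\in O}\mathrm{MSE}_{P'}(\hat\theta,z)\ge1.$$
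*In particular, if $N=o(J^{d/(2s)})$, this holds with $I_Y(\theta_*)$ in place of $I^*$.*

The gain in (8) is $\{G^{-1}+(C_0M)^{-1}\}^{-1}$. The error in reading the process and the error in linking it to the ability scale thus combine as variances. The two theorems together give the main result.

**Theorem 3.** *Consider tests for which $\mathcal M(B_0)$ is nonempty, and let $B$ be large enough in terms of $d,K,s,B_0$.*

*(a) For all $N\ge1$, $J\ge3$ and $L\ge1$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal M(B)}\sup_z\mathrm{MSE}_P(\hat\theta,z)\asymp\frac1{JL}+\frac1{J+(NJ)^{2s/(2s+d)}}.$$

*(b) Suppose that $K\ge d$ and $JL\to\infty$. There is a sequence of scores with*
$$\limsup\ \sup_{P\in\mathcal M(B)}\sup_z\frac{\mathrm{MSE}_P(\hat\theta,z)}{V_P(z)}\le1$$
*if and only if $N/\{L(JL)^{d/(2s)}\}\to\infty$.*

For $JL\to\infty$, the results describe three regimes.

| Calibration sample | Accuracy that can be guaranteed |
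|---|---|
| $N\ll J^{d/(2s)}$ | No first-order gain over $1/I_Y$ |
| $J^{d/(2s)}\ll N\ll L(JL)^{d/(2s)}$ | MSE of order $(NJ)^{-2s/(2s+d)}$, whatever the value of $L$ |
| $N\gg L(JL)^{d/(2s)}$ | Oracle variance $V(z)$ for every examinee |

## 3. Examples

### 3.1 Strategy Categories

Suppose that each process falls into one of $K+2$ categories, each of which is either successful or unsuccessful. Let $U_j$ contain the indicators of all categories except one of each kind, and take $L=1$. Assumption A2 holds for arbitrary category probabilities that have bounded $C^s$ norms and are bounded away from zero. The model is automatically exponential, so $V$ is the Cramér–Rao bound for the full categorical data.

Under A1 and A3, the two thresholds coincide. For $N\ll J^{d/(2s)}$, no first-order gain can be guaranteed. For $J\to\infty$ and $N\gg J^{d/(2s)}$, all the information in the categories is recovered. When $s>d/2$, this requires fewer examinees than items, although every item has its own unknown probability functions.

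### 3.2 A Feature Confounded with a Nuisance Trait

Let $d=2$ and $U_j=a_j\theta+\xi+L^{-1/2}\varepsilon_j$, with standard normal noise independent of $Y_j$. Assumption A3 holds if the groups have comparable sizes and the bounded loadings $a_j$ have variance bounded away from zero within each group. By (2),
$$G=L\sum_j(a_j-\bar a)^2.$$
The common part of the loadings is confounded with $\xi$ and contributes nothing. Procedure 2 recovers the rest without knowing the loadings or the linear form. When tuned for $s=2$, it does so once $JL\to\infty$ and $N\gg J^{1/2}L^{3/2}$.

## 4. Discussions

### 4.1 Findings and Implications

Theorem 3 states when process data can replace items. Up to constants, a root MSE of $\epsilon$ can be guaranteed over the model class exactly when
$$J\gtrsim\epsilon^{-2},\qquad\text{or}\qquad JL\gtrsim\epsilon^{-2}\ \text{ and }\ NJ\gtrsim\epsilon^{-2-d/s}.$$
A test of fixed length can therefore be arbitrarily accurate if its processes are informative enough and its calibration sample is large enough. A Rao–Blackwellized score, by comparison, keeps the conditional bias of the original IRT score, so its MSE cannot fall below that squared bias.

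The calibration term is the rate for a single $d$-dimensional regression with $NJ$ observations. There is no further cost in rate for having $JK$ unknown functions, or for not observing the traits.

### 4.2 Practical Considerations

The results concern rates and first-order efficiency. They do not give finite-sample dominance over the IRT score or a numerical sample size for a particular test, and we have not evaluated the procedure empirically. The procedure takes $d$, $s$, $L$, the bound $B$ and the item groups as known, and its constants depend on $K$.

Our assumptions and those of Zhang et al. (2021) are not nested. We drop their exponential family condition but require finitely many nuisance traits. The threshold $J^{d/(2s)}$ shows that each additional trait raises the required sample size. Both approaches rely on the validity of the final responses. The calibrated functions $p_j$ enter our procedure only in the last step, so $\hat T$ estimates the true score $\tau(\theta)$ with the same guarantees when they are unknown.

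### 4.3 Future Extensions

Adaptation to unknown $d$ and $s$, feature dimensions that grow with $N$, and the exact minimax constant in the middle regime remain open. It would also be useful to know which structural restrictions on the nuisance traits lower the threshold.

## References

Abadie, A., & Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics, 29*, 1–11.

Anderson, T. W., & Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium, 5*, 111–150.

Chen, L., Zhang, S., & Liu, J. (2025). Reducing differential item functioning via process data. arXiv:2504.00136.

Chen, Y. (2020). A continuous-time dynamic choice measurement model for problem-solving process data. *Psychometrika, 85*, 1052–1075.

Cui, C., & Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

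Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika, 62*, 7–28.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243 (revised 2026).

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics, 49*, 3206–3227.

Liu, Y., & Wang, W. (2023). What can we learn from a semiparametric factor analysis of item responses and response time? arXiv:2303.10079.

Ramsay, J. O. (1991). Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika, 56*, 611–630.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics, 8*, 1348–1360.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika, 61*, 439–447.

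Zhang, S., Wang, Z., Qi, J., Liu, J., & Ying, Z. (2021). Accurate assessment via process data. arXiv:2103.15034.

Zhang, Y., Levina, E., & Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika, 104*, 771–783.

## Appendix: Proofs of Theorems 1, 2 and 3

Constants $c,C$ may change between lines, and subscripts indicate additional dependence. Put $\gamma=\min(s-1,1)$. Under A1–A2, the $m_j$ have bounded $C^s$ norms, so the $\dot m_j$ are $\gamma$-Hölder. The $\Sigma_j$ are Lipschitz, with eigenvalues in $[c,C]$.

Write $\|Z\|_q=(E\|Z\|^q)^{1/q}$. For independent centered Hilbert-space-valued variables and $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum Z_i\|_q\le C_q(\sum\|Z_i\|_q^2)^{1/2}$. Thus, given $z$, the error $e=X-m(z)$ satisfies
$$\|e\|_q\le C_qL^{-1/2},\qquad \|\langle b,e\rangle\|_q\le C_q\sigma\|b\|,\qquad \|Ae\|_q\le C_q\sigma\|A\|_{\rm HS} \tag{A.1}$$
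for every fixed vector $b$ and operator $A$. The last bound follows from the second by expanding $\|Ae\|^2$ in an orthonormal basis.

In the lemmas and the proof of Theorem 1, $N$ is the retained sample size. Removing one examinee from a sample of at least two reduces $M$ by a factor of at most two. Hence $M\le2(JL)^{(1+s)/2}$, which gives
$$\sigma/h\le C\sigma^{(s-1)/(2s)},\qquad n\le N\le C\sigma^{-C}. \tag{A.2}$$
If examinees were discarded, the retained sample still has $M/(JL)\ge(JL)^{(s-1)/2}$. Discarding therefore affects neither the order of the bound in (a) nor the condition in (b). In the lemmas we assume $n\ge1$ and $N\ge4|S_4|$.

**Lemma 1.** *Let $F_g=\hat C_gm$. There is an event determined by $S_1$, whose complement has probability at most $C_qN^{-q}$ for every $q$, on which*
$$\|\hat C_g\|_{\rm HS}\le C,\qquad \|F_g(z)-F_g(z')\|\ge c|z-z'|\quad\text{for all }g,z,z'.$$

*Proof.* Let $v$ be the unit vector in the direction of $\Pi_g\{m(z)-m(z')\}$, and put $\phi(x)=\langle v,m(x)\rangle$. Then $\|\phi\|_{C^s}\le C$, and A3 gives $\sup|\nabla\phi|\ge1/B$. Since $s>1$, the functions with these two properties form a compact subset of $C^1(\mathcal Z)$ that excludes zero. Hence $\int\phi^2\ge c$, and
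$$\langle v,(E\hat C_g)v\rangle=E\langle v,X\rangle^2\ge\int\phi^2f\ge c.$$
The variable $\|X\otimes X\|_{\rm HS}=\|X\|^2$ has bounded moments of every order. The moment inequality therefore bounds the $L^q$ norm of $\|\hat C_g-E\hat C_g\|_{\rm HS}$ by $C_qN^{-1/2}$. On the event that this deviation is at most $c/2$ for each $g$, we have $\|\hat C_gv\|\ge c/2$ for all such $v$. Markov's inequality and A3 finish the proof. $\square$

The next two lemmas are conditional on $S_1$, on the event of Lemma 1.

**Lemma 2.** *Apply Procedure 1 with group $g$ to a record with traits $z$ that is independent of $S_1$ and $S$. Let $\delta=\sum_i\omega_i(z_i-z)$. There are an event $\mathcal E$ and a variable $\Lambda$, determined by the traits and group-$g$ records of this examinee and of $S$, such that for every $q$*
$$\Pr(\mathcal E^c)\le C_qn^{-q},\qquad \|\Lambda1_{\mathcal E}\|_q\le C_q.$$
*On $\mathcal E$, the weights sum to one, $n\sum\omega_i^2\le\Lambda$ and $|\delta|\le\Lambda(\sigma+\kappa)$. On the same event, every Hilbert-space-valued $\phi\in C^s$ satisfies*
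$$\Big\|\sum_i\omega_i\phi(z_i)-\phi(z)-\dot\phi(z)\delta\Big\|\le\Lambda\|\phi\|_{C^s}(h\sigma+\kappa). \tag{A.3}$$

*Proof.* Index the given record by $0$. Put $x_i=z_i-z$ and $\zeta_i=\|\hat C_ge_i\|$. By Lemma 1 there are constants $c_1\le1/2$ and $C_1$ such that, if all $\zeta_i\le h/4$, the set $\mathcal N=\{i:\|w_i\|\le1\}$ satisfies
$$\{i:|x_i|\le c_1h\}\subseteq\mathcal N\subseteq\{i:|x_i|\le C_1h\}.$$
Let $\psi$ be the vector of monomials of degree at most $k^2$. Define $\mathcal E$ by three conditions:

1. $\zeta_i\le h/4$ for all $i\in S\cup\{0\}$.
2. At most $Cn$ indices have $|x_i|\le C_1h$.
3. $H=\sum_{|x_i|\le c_1h}\psi(x_i/h)\psi(x_i/h)^\top\succeq cnI$.

By (A.1), the first condition fails with probability at most $C_{q'}N(\sigma/h)^{q'}$. By (A.2), this is at most $C_qn^{-q}$ for large $q'$. The cube contains an orthant of the ball of radius $c_1h$ around $z$, so $EH\succeq c'nI$. Bernstein's inequality, applied to the count and to the entries of $H$, shows that the other two conditions fail with probability at most $Ce^{-cn}$.

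Define
$$\Lambda_0^2=1+\sigma^{-2}\Big(\zeta_0^2+n^{-1}\sum_{|x_i|\le C_1h}\zeta_i^2\Big).$$
Conditioning on the traits and using (A.1) shows that $\Lambda_01_{\mathcal E}$ has bounded moments. From now on we work on $\mathcal E$.

Let $\Psi(x)$ be the Taylor polynomial of degree $k$ of $F_g(z+x)-F_g(z)$. For $i\in\mathcal N$, both $w_i$ and $\Psi(x_i)/h$ are bounded, and they differ by at most $C(\kappa+\zeta_i+\zeta_0)/h$. By the Cauchy–Schwarz inequality, any weights $\omega'$ supported on $\mathcal N$ satisfy, for $1\le r\le k$,
$$\Big\|\sum_i\omega_i'\{w_i^{\otimes r}-h^{-r}\Psi(x_i)^{\otimes r}\}\Big\|\le C\Big(n\sum_i\omega_i'^2\Big)^{1/2}\Lambda_0\frac{\sigma+\kappa}h. \tag{A.4}$$

Take $\omega_i^\circ=\psi(0)^\top H^{-1}\psi(x_i/h)$ for $|x_i|\le c_1h$, and zero otherwise. These weights reproduce the value at zero of every polynomial of degree at most $k^2$. They are therefore feasible, and $\sum\omega_i^\circ\Psi(x_i)^{\otimes r}=0$ for $1\le r\le k$. Also $\sum(\omega_i^\circ)^2=\psi(0)^\top H^{-1}\psi(0)\le C/n$. By (A.4), the minimizer satisfies
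$$Q(\omega)\le Q(\omega^\circ)\le C\Lambda_0^2(\sigma+\kappa)^2/h^2.$$
It follows that $n\sum\omega_i^2\le C\Lambda_0^2$ and $\sum|\omega_i|\le C\Lambda_0$. A second use of (A.4) gives
$$\Big\|\sum_i\omega_i\Psi(x_i)^{\otimes r}\Big\|\le C\Lambda_0^2h^{r-1}(\sigma+\kappa).$$

By Lemma 1, $A=\dot F_g(z)^+$ is bounded. The polynomial $(A\Psi(x))^{\otimes r}$ equals $x^{\otimes r}$ plus terms of degree between $r+1$ and $k^2$ with bounded coefficients. Thus $a_r=|\sum\omega_ix_i^{\otimes r}|$ satisfies
$$a_r\le C\Lambda_0^2h^{r-1}(\sigma+\kappa)+C\sum_{r<r'\le k^2}a_{r'},\qquad 1\le r\le k.$$
For $k<r'\le k^2$ we have $a_{r'}\le C\Lambda_0h^{r'}\le C\Lambda_0\kappa$. Downward induction yields $a_r\le C\Lambda_0^2(h^{r-1}\sigma+\kappa)$ for $1\le r\le k$. The case $r=1$ bounds $\delta$. The cases $r\ge2$, Taylor's formula and the bound $\sum|\omega_i||x_i|^s\le C\Lambda_0\kappa$ give (A.3), with $\Lambda=C\Lambda_0^2$. $\square$

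For the new examinee's traits $z$, put $D=\dot m(z)$, $D_g=\Pi_gD$ and $\Sigma=\operatorname{diag}(\Sigma_j(z))$. Let $\tau_g(z)=E[T^{(g)}\mid z]$ and $\beta_g=\nabla\tau_g(z)$. Define $b,b_1,b_2$ by (4) without hats. By A3, these vectors and all their item blocks are bounded. We take $C_*$ to exceed twice the bounds on their norms and on the eigenvalues of $\Sigma_j$ and $\Sigma_j^{-1}$. Direct calculation gives
$$D^*b_g=\beta_g,\qquad \beta_1+\beta_2=\tau'(\theta)\iota,\qquad \mathcal I=\sigma^{-2}D^*\Sigma^{-1}D.$$
Hence $\langle b,e_0\rangle/\tau'(\theta)$ is the leading term in (6), and its variance is $\sigma^2\langle b,\Sigma b\rangle/\tau'(\theta)^2=V$.

Let $\lambda=\min\{JL,M/(JL)\}$. As $\lambda\to\infty$, the quantities $\sigma$, $h$, $\kappa/\sigma$ and $1/n$ tend to zero. Write $Z=o_*(1)$ if, for every $\epsilon>0$,
$$\lim_{\rho\to0}\ \limsup_{\lambda\to\infty}\ \sup_{P,z}\Pr(\|Z\|>\epsilon)=0.$$

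**Lemma 3.** *Let $\mathcal A^\circ=\{l\in S_4:\|F_1(z_l)-F_1(z)\|\le\rho'\}$. Then $\Pr(\mathcal A\ne\mathcal A^\circ)\le C_\rho\sigma$. If Steps 1–3 use $\mathcal A^\circ$ in place of $\mathcal A$, then*
$$\hat b_g-b_g=o_*(1)\quad(g=1,2),\qquad \langle\hat b,\hat\Sigma\hat b\rangle-\langle b,\Sigma b\rangle=o_*(1).$$

*Proof.* The two distances that decide the membership of $l$ differ by at most $\|\hat C_1e_l\|+\|\hat C_1e_0\|$. By (A.1), $\rho'$ falls between them with probability at most $C\sigma/\rho$. Summing over $S_4$ proves the first claim.

*Directions.* The region of traits that defines $\mathcal A^\circ$ has probability at least $c\rho^d$ and lies within $C\rho$ of $z$. Thus $|\mathcal A^\circ|\ge c\rho^{-6}$ with probability tending to one as $\rho\to0$. Given $\rho'$ and $\mathcal A^\circ$, its members are independent and identically distributed, and their selection does not involve their noise. Their trait density is at most $C\rho^{-d}$, so $\Omega=\rho^{-2}\operatorname{Cov}(z_l)$ has eigenvalues in $[c,C]$.

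We have $X_l=m(z)+D(z_l-z)+O(\rho^{1+\gamma})+e_l$. By (A.1), the noise contributes at most $C\sigma^2$ to the operator norm of $\operatorname{Cov}(X_l)$, and at most $C\sigma$ to the norm of $\operatorname{Cov}(X_l,T_l^{(g)})$. The sampling errors of these covariances are $O_p(|\mathcal A^\circ|^{-1/2})=O_p(\rho^3)$ in Hilbert–Schmidt norm. Their sample versions $\hat\Gamma$ and $\hat c_g$ therefore satisfy
$$\rho^{-2}\hat\Gamma=D\Omega D^*+o_*(1),\qquad \rho^{-2}\hat c_g=D\Omega\beta_g+o_*(1),$$
where the first error is measured in operator norm.

By Weyl's inequality, the first $d$ eigenvalues of $\rho^{-2}\hat\Gamma$ are at least $c-o_*(1)$. Applying $I-DD^+$ to the eigenvector equation shows that $\hat D=DW+o_*(1)$, where $W=D^+\hat D$. Since $\hat D^*\hat D=I$, we have $W^\top D^*DW=I+o_*(1)$. So $W$ and $W^{-1}$ are bounded with probability tending to one, and
$$\hat\beta_g=(W^{-1}\Omega W^{-\top})^{-1}W^{-1}\Omega\beta_g+o_*(1)=W^\top\beta_g+o_*(1).$$
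By A3, also $\hat D_g\hat D_{g'}^+=D_gD_{g'}^+ +o_*(1)$.

*Covariances.* Condition on $\rho'$ and the traits in $S_4$, and apply Lemma 2 to each $l\in\mathcal A^\circ$ and each group. For fixed $\rho$, all the corresponding events hold with probability tending to one. On the event for $(l,g'')$,
$$(I-\Pi_{g''})R_l^{g''}=(I-\Pi_{g''})(e_l-D\delta_l)+\mathrm{rem}_l.$$
The remainder has three sources: the term $(\dot m(z_l)-D)\delta_l$, the error in (A.3), and the sum $\sum_i\omega_{li}^{g''}(I-\Pi_{g''})e_i$. In that sum, the noise is independent of the weights given the traits. Because $L\sigma^2\le1$, on the same event and for $\kappa\le\sigma$,
$$\sqrt L\,\|\mathrm{rem}_l\|_2\le C(\rho^\gamma+h+\kappa/\sigma+n^{-1/2}),\qquad \sqrt L\,\|e_l-D\delta_l\|_2\le C.$$

The operator $\Pi_g-D_gD_{g'}^+$ annihilates $D$. Both it and its estimate ignore group $g''$. Writing $v_l^{gg'}=(\Pi_g-D_gD_{g'}^+)e_l$, we conclude from Markov's inequality that
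$$\frac L{|\mathcal A^\circ|}\sum_{l\in\mathcal A^\circ}\|\hat v_l^{gg'}-v_l^{gg'}\|^2=o_*(1).$$
The three groups have independent centered errors. Hence, for $j\in\mathcal J_g$,
$$E[Lv_{lj}^{gg'}(v_{lj}^{gg''})^\top\mid z_l]=\Sigma_j(z_l)=\Sigma_j(z)+O(\rho).$$
These products have bounded second moments and are independent across $l$. Averaging over $l$ and applying the Cauchy–Schwarz inequality gives, in Frobenius norm,
$$J^{-1}\sum_j|\hat\Sigma_j-\Sigma_j(z)|=o_*(1).$$
Symmetrizing and clipping is a projection onto a convex set that contains $\Sigma_j(z)$, so it preserves this bound.

*Conclusion.* The matrices $\hat\Sigma_j$, $\hat\Sigma_j^{-1}$ and $\dot m_j$ are uniformly bounded. It follows that $(\hat\Sigma^{-1}-\Sigma^{-1})D=o_*(1)$, and hence $\hat\Sigma^{-1}\hat D=\Sigma^{-1}DW+o_*(1)$. Formula (4) is unchanged when $(D,\beta_g)$ is replaced by $(DW,W^\top\beta_g)$. Therefore $\hat b_g-b_g=o_*(1)$, and the truncation is inactive with probability tending to one. Since the item blocks of $b$ are bounded, $\langle b,(\hat\Sigma-\Sigma)b\rangle=o_*(1)$ as well. $\square$

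### Proof of Theorem 1

First fix $\rho$. If the procedure reports $\tau^{-1}(\bar Y)$, then $M/J=n\le C_\rho$, and the risk is at most $C/J\le C_\rho/(J+M)$. Assume from now on that it does not.

Let $\mathcal G$ be the intersection of the event of Lemma 1, the events of Lemma 2 for $\omega^1$ and $\omega^2$, and the event $|\bar Y_0-\tau(\theta)|\le\frac12\sqrt{n/J}$. By these lemmas and Hoeffding's inequality, $\Pr(\mathcal G^c)\le Cn^{-4}$. Clipping ensures that $\|\hat T-\tau(\theta)\|_4\le C\sqrt{n/J}$. Hence
$$E[(\hat T-\tau(\theta))^21_{\mathcal G^c}]\le C(n/J)n^{-2}=C\kappa^2. \tag{A.5}$$

On $\mathcal G$, apply (A.3) to $\tau_g-\langle\hat b_g,m\rangle$. With $\Lambda$ the sum of the two variables from Lemma 2, we obtain
$$\begin{aligned}\tilde T-\tau(\theta)={}&\langle\hat b,e_0\rangle+\sum_g\langle b_g-\hat b_g,D\delta^g\rangle\\&+\sum_g\sum_{i\in S_2}\omega_i^g\{T_i^{(g)}-\tau_g(z_i)-\langle\hat b_g,e_i\rangle\}+O\{\Lambda(h\sigma+\kappa)\}.\end{aligned} \tag{A.6}$$

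Replace $\mathcal A$ by any fixed subset of $S_4$. The vectors $\hat b_g$ are then bounded and independent of $X_0$ and $S_2$, so the first term has $L^4$ norm at most $C\sigma$.

For the $g$th part of the third term, condition on $S_1,S_3,S_4$, on all traits, and on the group-$g$ records. This fixes $\omega^g$ and its event $\mathcal E$. The expressions in braces involve no item of group $g$. They are thus independent and centered, with $L^4$ norms at most $CJ^{-1/2}$. By Lemma 2, their weighted sum has $L^4$ norm at most $C(nJ)^{-1/2}=C\kappa$ on $\mathcal E$.

Summing these bounds over the $2^{|S_4|}$ subsets covers the data-dependent set $\mathcal A$. Lemma 2 bounds the other two terms directly. Therefore
$$\|(\tilde T-\tau(\theta))1_{\mathcal G}\|_4\le C_\rho(\sigma+\kappa). \tag{A.7}$$
On $\mathcal G$, clipping cannot increase the error, and $\tau^{-1}$ is Lipschitz. Since $M\ge J$, (A.5) and (A.7) give the bound in (a) with a constant $C_\rho$.

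Next we show that
$$\lim_{\rho\to0}\limsup_{\lambda\to\infty}\sup_{P,z}\ \sigma^{-1}\|\hat T-\tau(\theta)-\langle b,e_0\rangle\|_2=0. \tag{$*$}$$
The vectors $\hat b_g$ are bounded, so Lemma 3 gives their convergence in every $L^q$ in the same iterated limit. We treat the contributions to $(*)$ in turn.

- On $\{\mathcal A=\mathcal A^\circ\}$, the vector $\hat b$ equals a vector $\hat b^\circ$ that is independent of $e_0$. The $L^2$ norm of $\langle\hat b-b,e_0\rangle$ on this event is at most $C\sigma\|\hat b^\circ-b\|_2$. On the complement, it is at most $C_\rho\sigma\Pr(\mathcal A\ne\mathcal A^\circ)^{1/4}$.
- The second term of (A.6) has $L^2$ norm at most $C\sigma\sum_g\|\hat b_g-b_g\|_4$ once $\kappa\le\sigma$.
- The last two terms of (A.6) have $L^2$ norm at most $C_\rho(h\sigma+\kappa)=o(\sigma)$.
- On $\mathcal G$, clipping acts only if $|\tilde T-\tau(\theta)|>\frac12\sqrt{n/J}$. Hence $|\hat T-\tilde T|\le2\sqrt{J/n}\,|\tilde T-\tau(\theta)|^2$. By (A.7), this has $L^2$ norm at most $C_\rho\sigma n^{-1/2}$.
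- The contribution of $\mathcal G^c$ is $o(\sigma)$, by (A.5) and (A.1).

This proves $(*)$. The function $\tau^{-1}$ is Lipschitz and has a $\gamma$-Hölder derivative. Thus
$$\Big|\hat\theta_X-\theta-\frac{\langle b,e_0\rangle}{\tau'(\theta)}\Big|\le C|\hat T-\tau(\theta)-\langle b,e_0\rangle|+C|\langle b,e_0\rangle|^{1+\gamma},$$
and the last term has $L^2$ norm $O(\sigma^{1+\gamma})$. Lemma 3 and the consistency of $\hat\theta_X$ also give $\hat V/V-1=o_*(1)$.

For each integer $t\ge1$, we can therefore choose $\rho_t$ and $\lambda_t$, with $\lambda_t\uparrow\infty$, so that two bounds hold uniformly for $\rho=\rho_t$ and $\lambda\ge\lambda_t$. The remainder in (6) has $L^2$ norm at most $\sigma/t$, and $\Pr(|\hat V/V-1|>1/t)\le1/t$. Use $\rho=\rho_t$ when $\lambda_t\le\lambda<\lambda_{t+1}$, and $\rho=1$ when $\lambda<\lambda_1$.

This choice gives (6) and the consistency of $\hat V$. It also gives (a), since the risk is at most $C\sigma^2$ for $\lambda\ge\lambda_1$ and the radius is fixed otherwise. Finally, the leading term of (6) is a sum of $J$ independent centered variables with $L^4$ norms $O(\sigma/\sqrt J)$. Lyapunov's theorem gives asymptotic normality when $J\to\infty$. $\square$

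### Proof of Theorem 2

*A family of relabelings.* Let $r_0$ be half the distance from $z_*$ to the boundary. Choose $\varphi\in C_c^\infty(\mathbb R^d)$ with $\sum_{a\in\mathbb Z^d}\varphi(x-a)^2=1$, and put $\varphi_a(u)=\varphi(u/(c_0h)-a)$. Keep only the indices whose supports meet the ball $|u-z_*|\le r_0$. For small $c_0$, these supports lie in the interior of $\mathcal Z$. Define
$$\Delta_t=\sum_at_a\varphi_a,\qquad |t_a|\le c_1h^s.$$
The supports have bounded overlap. Hence $\|\Delta_t\|_{C^s}\le Cc_1$, $|\Delta_t|\le Cc_1h^s$ and $|\nabla\Delta_t|\le Cc_1h^{s-1}$. For small $c_1$, the map $\Phi_t(u)=u+\Delta_t(u)\iota$ is a diffeomorphism of $\mathcal Z$ whose inverse has bounded $C^s$ norm. Let $P_t$ be the corresponding relabeling.

We check that $P_t\in\mathcal M(B')$. Its trait density is bounded above and below. The functions in A2 are those of $P$ composed with $\Phi_t^{-1}$. The law of $(Y_j,\varepsilon_j)$ at $\Phi_t(u)$ has density at least $1/B$ relative to its law under $P$ at $u$, so its covariance is at least $I/B^2$.

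For A3, write $u_1$ for the first coordinate of $u$, and let $\bar\varepsilon_{jy}(u)=E_P[\varepsilon_j\mid Y_j=y,u]$. The new mean of $X_j$ at $\Phi_t(u)$ is
$$m_j(u)+L^{-1/2}\{p_j(u_1+\Delta_t(u))-p_j(u_1)\}\,\big(1,\ \bar\varepsilon_{j1}(u)-\bar\varepsilon_{j0}(u)\big).$$
The added term has Lipschitz constant at most $Cc_1^\gamma h^\gamma$, so A3 holds for small $c_1$.

The same formula applies to every relabeling $P'\in\mathcal R(P)$. It shows that $\dot m_j$ changes by $O(h^\gamma)$, while $\Sigma_j$ changes by $O(h^s)$. Therefore
$$V_{P'}(\Phi(u))=V_P(u)\{1+O(h^\gamma)\}. \tag{A.8}$$

*A Bayes problem.* Let the $t_a$ be independent, with a smooth density supported in $[-c_1h^s,c_1h^s]$ and Fisher information at most $Ch^{-2s}=CM$. For $r\le r_0$, draw $u$ independently from a smooth density supported in $|u-z_*|\le r$, with Fisher information at most $Cr^{-2}$. The new examinee has traits $\Phi_t(u)$, so $\theta=u_1+\Delta_t(u)$. We also reveal the points $u^{(i)}=\Phi_t^{-1}(z_i)$ of the calibration examinees, which can only lower the Bayes risk. Their density $f$ does not depend on $t$.

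Let $q$ be the joint density of $(u,t)$ and the data. For $\alpha\in[0,1]$, define
$$v=\frac{\mathcal I(z_*)^{-1}\iota}{V(z_*)},\qquad \mathcal D=(1-\alpha)v^\top\nabla_u+\alpha\sum_a\varphi_a(u)\frac\partial{\partial t_a}.$$
Then $v_1=1$, $|v|\le C$ and $v^\top\mathcal I(z_*)v=1/V(z_*)$. For general $P$ we take $\alpha=1$. We may then condition on $u$, and no differentiability of the feature distribution is needed. For exponential $P$, every $\alpha$ is allowed.

Since $\sum_a\varphi_a(u)^2=1$ on the support of the prior,
$$\mathcal D\theta=1+(1-\alpha)v^\top\nabla\Delta_t(u).$$
For small $c_1$, this is within $h^\gamma/2$ of one. The vector field defining $\mathcal D$ has zero divergence. Integration by parts thus gives $E[(\hat\theta-\theta)\mathcal D\log q]=E[\mathcal D\theta]$, and the Cauchy–Schwarz inequality yields
$$E(\hat\theta-\theta)^2\ge\frac{(1-h^\gamma/2)^2}{E(\mathcal D\log q)^2}. \tag{A.9}$$

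*The information.* Factor $q$ into successive conditional densities. This writes $\mathcal D\log q$ as a sum of uncorrelated terms, whose second moments are bounded as follows.

1. The priors contribute at most $Cr^{-2}+C\alpha^2M$.
2. The calibration responses contribute at most $C\alpha^2NJ\,E\{\sum_a\varphi_a(u)\varphi_a(u^{(1)})\}^2$. The inner sum is at most one in absolute value, and it vanishes unless $|u-u^{(1)}|\le Ch$. The contribution is thus at most $C\alpha^2NJh^d=C\alpha^2M$.
3. The calibration features contribute nothing. Given the responses and the $u^{(i)}$, their law does not depend on $(u,t)$.
4. The new responses contribute $E[(\mathcal D\theta)^2I_Y(\theta)]\le(1+Cr^\gamma+Ch^\gamma)I_Y(\theta_*)$.
5. The new features contribute only when $\alpha<1$. Under exponential $P$, their conditional Fisher information given the responses is $\mathcal I(u)-I_Y(u_1)\iota\iota^\top$. Under $P_t$, each item's response probabilities change by a factor $1+O(h^s)$. The contribution is therefore at most $(1-\alpha)^2(1+Ch^s)\{G(z_*)+Cr^\gamma JL\}$.

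Let $C_0$ be the sum of the constants multiplying $\alpha^2M$. It does not depend on $r$. Since $JL\le C\{I_Y(\theta_*)+G(z_*)\}$,
$$E(\mathcal D\log q)^2\le(1+Cr^\gamma+Ch^\gamma)\{I_Y(\theta_*)+(1-\alpha)^2G(z_*)+\alpha^2C_0M\}+Cr^{-2}.$$
The expression in braces equals (7) for $\alpha=1$, and (8) for $\alpha=G(z_*)/\{G(z_*)+C_0M\}$.

The maximum risk is at least the Bayes risk. Taking $r=r_0$ in (A.9) and using $I^*\ge c$ proves (a).

If $I^*\to\infty$, then $NJ\to\infty$ and $h\to0$. The new examinee's traits lie within $r+h^s$ of $z_*$, so they eventually lie in $O$ when $r$ is small. Taking the lower limit in (A.9) and then letting $r\to0$ proves (b). If $N=o(J^{d/(2s)})$, then $J\to\infty$ and $M=o(J)$, so $I^*/I_Y(\theta_*)\to1$. $\square$

### Proof of Theorem 3

Let $z_*$ be the center of the cube.

(a) The upper bound is Theorem 1(a). For the lower bound, take any model in $\mathcal M(B_0)$. Replace each $U_j$ by a normal vector with the same mean given $z$ and with covariance $I/L$, independent of $Y_j$ given $z$. The new model is exponential and has the same $m$. It satisfies A1–A3 with a constant that depends only on $d,K,s,B_0$. For large $B$, the relabelings in Theorem 2 belong to $\mathcal M(B)$. By (8),
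$$I^*\le I_Y(\theta_*)+\min\{G(z_*),C_0M\}\le C\min\{JL,J+M\},$$
and Theorem 2(a) gives the lower bound.

(b) The stated condition is equivalent to $M/(JL)\to\infty$, so sufficiency is Theorem 1(b). For necessity, pass to a subsequence on which $M\le C'JL$.

If $NJ$ is bounded along a further subsequence, then (a) keeps the minimax risk bounded away from zero while $V\to0$ uniformly. The required bound then fails.

Otherwise $M\to\infty$ and $h\to0$. Assumption A3 and the Lipschitz bound on the $m_j$ imply $|\mathcal J_g|\ge cJ$. Since $K\ge d$, we may take $U_j\sim N((z,0),I/L)$, independent of $Y_j$ given $z$. This model $P$ is exponential and satisfies A1–A3, and $\mathcal R(P)\subseteq\mathcal M(B)$ for large $B$. Its gain is $G=JL$.

Because $M\le C'JL$ and $I_Y\le CJL$, formula (8) gives $I^*\le(1-c')/V_P(z_*)$ for some $c'>0$. Also $I^*\to\infty$. By (A.8) and the Hölder continuity of $JL\,V_P$, there is a neighborhood $O$ of $z_*$ such that eventually
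$$V_{P'}(z)\le(1+c')V_P(z_*)\qquad\text{for all }P'\in\mathcal R(P),\ z\in O.$$
Theorem 2(b) now shows that, along the subsequence, every sequence of scores satisfies
$$\liminf\ \sup_{P'\in\mathcal M(B)}\sup_z\frac{\mathrm{MSE}_{P'}(\hat\theta,z)}{V_{P'}(z)}\ge\frac1{1-c'^2}>1.\qquad\square$$
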